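# Epidemic dissemination with $nb+\mathcal O(n\ln b+n\ln\ln n)$ bits per rumor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many bits $n$ processes must exchange to spread $b$-bit rumors by calling each other at random. Mercier, Hayez and Matos [1] showed that $\mathcal O(\ln n)$ rounds and $n+o(n)$ transmissions of a rumor suffice, and that concurrent rumors cost $nb+o(nb)$ bits each when $b\in\omega(\ln n\ln\ln n)$. We lower this threshold to $b\in\omega(\ln\ln n)$. Our address-oblivious pull algorithm uses a common round counter and five message steps per call. It delivers each rumor in $\mathcal O(\ln n)$ rounds with high probability. In every execution it transmits each rumor at most $n$ times and spends $nb+\mathcal O(n\ln b+n\ln\ln n)$ amortized bits per rumor, for any number of rumors and sources. Without failures it runs in the original random phone call model, where it closes the gap between the upper and lower bounds of Fraigniaud and Giakkoupis [2]. If processes may abstain from calling, the same bounds hold under a constant rate of failed calls and a constant fraction of oblivious crashes that spare the sources. Without failures, and for constant fan-in and fan-out, we also bring the number of rounds within any constant factor $1+\eta$ of the optimum.

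## 1 Introduction

We study the cost of delivering rumors to all $n$ processes of a complete network when every process talks only to peers drawn at random. Epidemic algorithms of this kind go back to the work of Demers et al. [3] on replicated databases. They are judged by their number of rounds, by the number of copies they make of a rumor, and by the total number of bits they send. We first recall what is known about these three costs. Throughout, *with high probability* means with probability $1-\mathcal O(n^{-c})$ for some constant $c>0$.

**The original random phone call model.** In the model of Karp et al. [4], every process calls one random process in every round. Their push-pull algorithm takes $\mathcal O(\ln n)$ rounds and makes $\mathcal O(n\ln\ln n)$ copies of the rumor. Fraigniaud and Giakkoupis [2] replaced most copies by short control messages and obtained $\mathcal O(n(b+\ln\ln n\cdot\ln b))$ bits per rumor of size $b$. They also gave a lower bound of $\Omega(n(b+\ln\ln n))$ bits for address-oblivious algorithms running in $\mathcal O(\ln n)$ rounds. The two bounds do not match for short rumors.

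**The generalized random phone call model.** Mercier et al. [1] let a process place up to $f_{\rm in}$ pull calls and $f_{\rm out}$ push calls per round, possibly none. They proved that pulling takes $\Theta(\log_{f_{\rm in}+1}n)$ rounds, even with failures, and makes only $n-1$ copies when $f_{\rm in}=1$. The saving arises because a pull call tells the callee, free of charge, that the caller lacks the rumor.

**Concurrent rumors.** When several rumors circulate, a bare call no longer says what is missing. The requests of [1] then list the rumors already known, which adds $\mathcal O(n\ln n\ln b)$ bits per rumor. The total is $nb+o(nb)$ for $b\in\omega(\ln n\ln\ln n)$. Thus [1] has the better leading term and [2] has the better overhead.

### 1.1 Our contributions

**Setting.** Rounds are synchronous. Processes know $n$, $b$ and the round number, and have private randomness only. Calls go to independent uniformly random processes, the caller included. A round consists of placing the calls, followed by a constant number $D$ of message steps on the open lines. We use $D=5$, whereas [1] uses a request and a reply. A rumor travels one hop per round. In the generalized model, copies travel to the caller on pull calls and to the callee on push calls. In the original model they travel either way.

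Calls are free, and every bit of every message is charged. Bits that are not part of a copy are **control bits**. An algorithm is **address-oblivious** if a process acts only on its state, its coins, its open lines and the messages on them. Incoming lines are unlabeled and randomly ordered.

A rumor is a $b$-bit string that appears in some round at one or more **sources**. The schedule of rumors is arbitrary but fixed in advance. Bit costs per rumor are amortized over the schedule.

Failures are governed by known constants $0\le\epsilon,\delta<1$. An adversary selects in advance at most $\epsilon n$ processes and the rounds at whose start they crash. As in [1], it spares a source until the dissemination of its rumor ends. Each call also fails independently with probability $\delta$. A call that fails or targets a crashed process opens no line, and the caller notices this.

**At most $n$ copies, with a smaller overhead.** Theorem 3.6 gives a pull algorithm with $f_{\rm in}=1$ that tolerates these failures and delivers each rumor in $\mathcal O(\ln n)$ rounds with high probability. It improves both earlier bounds.

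| Algorithm | Bits per rumor |
|---|---|
| Fraigniaud and Giakkoupis [2] | $\mathcal O(nb+n\ln b\cdot\ln\ln n)$ |
| Mercier et al. [1] | $(n+o(n))b+\mathcal O(n\ln b\cdot\ln n)$ |
| Theorem 3.6 | $nb+\mathcal O(n\ln b+n\ln\ln n)$ |

Our cost bound holds in every execution. The calls of our algorithm do not depend on the rumors, so they carry no free information about them.

**Fewer rounds at the same cost.** Without failures, we keep these costs and take $(1+\eta)\log_{1+f_{\rm in}+f_{\rm out}}n$ rounds, for any constants $f_{\rm in},f_{\rm out}\ge1$ and $\eta>0$ (Theorem 4.2). The leading constant cannot be improved. For arbitrary $f_{\rm out}\le n$, single-source rumors and no failures, we take $\mathcal O(\log_{f_{\rm out}+1}n+\ln\ln n)$ rounds (Theorem 4.3).

**Lower bounds.** The $\Omega(n\ln\ln n)$ term in the lower bound of [2] comes from a bound of [4] whose scope is disputed in [1]. Theorem 5.1 reproves it for the original model, with control messages counted. It also shows that failed calls raise the bound to $\Omega(n\ln n)$ in that model. The right to abstain from calling is therefore essential for our fault-tolerant result. We do not know whether the term $n\ln b$ is necessary, and we prove no bit lower bound for the generalized model.

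Section 2 reviews related work. Section 3 analyzes the pull algorithm, Section 4 accelerates it, and Section 5 proves the lower bounds.

## 2 Related work

The running times of the classical protocols are well understood. Doerr and Kostrygin [5] found expected times of $\log_2n+\log_2\ln n\pm\mathcal O(1)$ for pull and $\log_3n+\log_2\ln n\pm\mathcal O(1)$ for push-pull. They also observed that failed calls raise the message complexity of push-pull to $\Theta(n\ln n)$. Panagiotou and Reisser [6] described the asymptotic distribution of the pull time, and Cruciani et al. [7] studied many calls per round. With direct addressing, Haeupler and Malkhi [8] obtained $\mathcal O(\ln\ln n)$ rounds and $\mathcal O(nb)$ bits for $b\in\Omega(\ln n)$. Dufoulon et al. [9] studied short messages on general graphs, and Mitzenmacher and Pagh [10] reconciled sets by gossip.

We borrow several ideas. Stopping after redundant transmissions is from [3], and the quadratic shrinking of the uninformed set is from [4]. Combining short feedback with few digest exchanges is the approach of [2]. Our fingerprints are a standard form of universal hashing [11]. That a perfect hash function for $k$ strings of length $b$ has an $\mathcal O(k+\ln b)$-bit description is classical [12, 13].

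## 3 The two-phase pull algorithm needs few control bits

The algorithm rests on three observations. First, a rumor reaches a constant fraction of the network even if each holder advertises it only a constant number of times, provided the source gets it started. Second, suppose a sender describes its set with a hash function that is injective on that set. Then only rumors that the sender lacks can hide one of its rumors, so errors vanish as the dissemination advances. Third, when the rumors are few and almost everybody has them all, comparing set sizes reveals when a digest is worth sending.

We take $n$ large, and hidden constants never depend on $b$ or on the schedule. Besides Chernoff bounds, we use the following facts.

- *Bounded differences* [14]. If a function of $m$ independent variables changes by at most $d$ when one variable changes, it deviates from its mean by $y$ or more with probability at most $2e^{-2y^2/(md^2)}$.
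- *Hoeffding's comparison* [15, Theorem 4]. The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement.
- *The maximal inequality.* A nonnegative supermartingale starting at $1$ ever reaches $y$ with probability at most $1/y$.

**Definition 3.1.** Time is cut into windows. The rumors that appear in one window form a **batch**, whose dissemination starts when the window ends. Equal strings in a batch count as one rumor. For a fixed batch, $k$ is its number of rumors, which the processes do not know. We write $S_v$ for the set of its rumors held by $v$, and $\Delta_v=1-|S_v|/k$. A process is **good** if it is alive when the dissemination of the batch ends. Finally, $\kappa=(1-\epsilon)(1-\delta)$.

An *$r$-bit hash* is drawn as follows. View $x\in\{0,1\}^b$ as a polynomial $P_x$ of degree less than $b$ over the field with $2^{r+\lceil\log_2b\rceil}$ elements. Pick uniform field elements $z_1,z_2$, and let $h(x)$ be the first $r$ bits of $z_2P_x(z_1)$. Describing $h$ takes $\mathcal O(r+\ln b)$ bits. For $x\ne y$, we have $P_x(z_1)=P_y(z_1)$ with probability at most $2^{-r}$. Otherwise $z_2(P_x(z_1)-P_y(z_1))$ is uniform. Hence
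$$\mathbb P\big(h(x)\text{ and }h(y)\text{ share their first }i\text{ bits}\big)\le2^{1-i}\qquad(i\le r).\tag{1}$$

Integers are sent in a self-delimiting code of logarithmic length. A prefix-free set of strings is sent as its binary trie, in preorder, with two bits per node.

### 3.1 Offers and fetches

In an **offer**, a sender $v$ proposes a nonempty list $H\subseteq S_v$ to a receiver $u$. Some rumors of $H$ may be marked *verbatim*. This happens only in phases where a receiver gets at most one offer per round. The constant $\varphi$ is $1/2$ unless stated otherwise.

1. The sender announces $|H|$.
2. Let $m$ be $|S_u|$ plus all sizes announced to $u$ in this round. The receiver draws one $r$-bit hash $h$, with $r=\lceil\log_2(2m/\varphi)\rceil$, and returns it to all its senders.
3. The sender transmits the verbatim rumors in full, and the trie of the hash values of the others.
4. The receiver reports which verbatim rumors it already had, and adds the others to $S_u$. It then claims each proposed value outside $h(S_u)$, on exactly one line.
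5. For each claimed value, the sender transmits one rumor of $H$ with that value.

**Lemma 3.2.** *Every copy sent in step 5 gives its receiver a new rumor. Given the offers of a round, a rumor offered to a process that lacks it is received with probability at least $1-\varphi$, independently over receivers. Suppose that a phase has at most $nV$ offers, whose lists have total size $\Sigma$, and that a receiver answers at most $R$ offers per round, where $R,V\ge1$. Then the phase uses $\mathcal O(\Sigma\ln(2bRV)+nk)$ control bits.*

*Proof.* Claimed values are distinct and lie outside $h(S_u)$, which gives the first statement. An offered rumor $x\notin S_u$ arrives unless it collides with another rumor held by or offered to $u$. By (1), this has probability at most $m2^{1-r}\le\varphi$.

Let $a=|H|$. We have $a\le2^r\in\mathcal O(Rk)$, and the trie has at most $\sum_{i=0}^r\min(2^i,a)\le a(3+r-\log_2a)$ nodes. The offer thus uses $\mathcal O(a\ln(2bR)+a\ln(k/a)+\ln k)$ control bits. Now $\ln k\le a+a\ln(k/a)$, and
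$$a\ln\frac ka=a\ln V+a\ln\frac k{aV}\le a\ln V+\frac kV.$$
Summing over the offers completes the proof. ∎

In a **fetch with threshold $j\ge1$**, a receiver $u$ tries to obtain all of $S_v$.

1. If $S_v$ is empty, nothing is sent. Otherwise $v$ announces $|S_v|$.
2. The receiver announces $|S_u|$.
3. If $|S_v|>|S_u|$ or $|S_v|\ge j$, then $v$ sends a **digest**, defined below. It consists of a hash $h$ and a prefix $\pi(x)$ of $h(x)$ for each $x\in S_v$. Otherwise the fetch ends.
4. The receiver claims each $\pi(x)$ that is not a prefix of any $h(y)$ with $y\in S_u$.
5. The sender transmits the claimed rumors.

To build the digest, let $m=|S_u|+|S_v|$ and $\ell=\lceil\log_2(8m)\rceil$, and draw a $2\ell$-bit hash $h$. Let $Q$ count the triples $(x,x',i)$, with $x\ne x'$ in $S_v$ and $\ell\le i\le2\ell$, for which $h(x)$ and $h(x')$ share their first $i$ bits. The sender redraws $h$ locally until $Q\le2m$ and $h$ is injective on $S_v$. Then $\pi(x)$ is the shortest prefix of $h(x)$, of length at least $\ell$, that is not a prefix of the hash of another rumor of $S_v$. These strings form a prefix-free set. Every fetch uses fresh randomness.

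**Lemma 3.3.** *A fetch uses $\mathcal O(k)$ control bits, plus $\mathcal O(\ln b)$ if a digest is sent. It transmits no rumor of $S_u$, and it transmits at least one rumor if $|S_v|>|S_u|$. A given $x\in S_v\setminus S_u$ is missed with probability at most $j\Delta_v$, and with probability at most $1/2$ if $j=1$.*

*Proof.* Since $\sum_x(|\pi(x)|-\ell)\le Q$, the trie of the prefixes has at most $2^{\ell+1}+2m\in\mathcal O(k)$ nodes. This gives the cost. A rumor in $S_u\cap S_v$ blocks its own prefix, so it is not sent. Each $y\in S_u$ blocks at most one prefix, so some prefix is claimed if $|S_v|>|S_u|$.

Suppose that a digest is sent, as is always the case when $j=1$ and $x\in S_v$. By (1), one draw has $\mathbb E[Q]\le4m^22^{-\ell}\le m/2$, and fails to be injective with probability at most $m^22^{-2\ell}\le1/64$. By Markov's inequality, it is accepted with probability at least $1/2$. Redrawing therefore at most doubles the probabilities in (1).

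The prefix $\pi(x)$ can only be blocked by some $y\in S_u\setminus S_v$ whose hash shares its first $\ell$ bits with $h(x)$. Let $d=|S_u\setminus S_v|\le k-|S_v|$. Then $x$ is missed with probability at most
$$4d\,2^{-\ell}\le\frac d{2m}\le\frac12\cdot\frac d{d+|S_v|}\le\frac{\Delta_v}2 .$$

If no digest is sent, then $|S_v|\le|S_u|\le k-1$ and $|S_v|\le j-1$. Thus $\Delta_v\ge1/(|S_v|+1)\ge1/j$, and the bound $j\Delta_v$ holds trivially. ∎

### 3.2 The seeding phase

Fix an integer constant $w\ge1$. Let $q=\kappa^2/24$, and divide the phase into blocks of $C=\lceil4/q\rceil$ rounds.

A rumor is **fresh** at a process during the block that follows its arrival there. Rumors held at the start are fresh during the first block. In addition, a source **insists** on its rumor until it has been told $w$ times that the receiver already had it.

In every round, every process places one pull call. A process with exactly one incoming line offers on it its fresh rumors and those on which it insists. The latter are marked verbatim.

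**Lemma 3.4.** *Fix a rumor $x$, and let $G_t$ be the number of its good holders after round $t$ of a seeding phase of $\mathcal O(\ln n)$ rounds. Let $\Lambda\ge1$ and $L=\lceil2\Lambda/q\rceil$. Suppose that only the sources hold $x$ initially. Except with probability $e^{-\Lambda}+\mathcal O((L^2/n)^w)$, every block ending at a round $t\ge L$ satisfies*
$$G_t\ge\min(2G_{t-C},\ \kappa n/2).\tag{2}$$
*For any initial set of holders with $G_0\ge L$, the same holds for all blocks, even if no source insists.*

*Proof.* Call a live process a *speaker* if $x$ is fresh there or it insists on $x$. Let $A_t$ be the number of speakers in round $t$, and let $P_t=A_1+\dots+A_t$. Let $\tau$ be the first $t$ with $G_t\ge\kappa n/2$.

Condition on the history before a round $t\le\tau$. At least $\kappa n/2$ good processes lack $x$. Let $Y$ be the set of live processes that have exactly one incoming line, coming from a good process that lacks $x$. A call goes through with probability at least $\kappa$, so
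$$\mathbb E|Y|\ge\frac{\kappa n}2\cdot\kappa\Big(1-\frac1n\Big)^{n-1}\ge\frac{\kappa^2n}{2e}.$$
One call changes $|Y|$ by at most $2$. The event $E_t=\{|Y|\ge\kappa^2n/6\}$ therefore fails with probability $e^{-\Omega(n)}$.

By symmetry of the destinations, $Y$ is a uniform subset of the live processes given its size. The number $X$ of speakers in $Y$ is then hypergeometric with $A_t$ draws. Each of these speakers informs its caller with probability at least $1/2$, independently. Hoeffding's comparison gives
$$\mathbb E\big[2^{-(G_t-G_{t-1})}\mathbf 1_{E_t}\big]\le\mathbb E\big[(3/4)^X\mathbf 1_{E_t}\big]\le(1-q)^{A_t}\le e^{-qA_t}.$$
Thus $2^{-(G_t-G_0)}e^{qP_t}\prod_{i\le t}\mathbf 1_{E_i}$, stopped at $\tau$, is a supermartingale. Except with probability $e^{-\Lambda}+e^{-\Omega(n)}$,
$$G_t\ge qP_t-\Lambda\qquad\text{for all }t\le\tau.\tag{3}$$

Consider a block ending at $t\le\tau$ with $P_t\ge L$. Every good process counted by $G_{t-C}$ has been a speaker for a whole block, so $P_t\ge CG_{t-C}$. By (3), $G_t\ge qP_t/2\ge2G_{t-C}$. For $t>\tau$, inequality (2) is immediate.

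It remains to see when $P_t\ge L$. If $G_0\ge L$, then $P_1\ge L$. Otherwise, fewer than $2L$ processes hold $x$ as long as $P_t<L$. In each such round, a fixed source is called by a holder with probability at most $2L/n$. If $P_L<L$, this source has stopped insisting, so it was called by a holder in $w$ of the first $L$ rounds. Hence $\mathbb P(P_L<L)\le L^w(2L/n)^w$. ∎

### 3.3 The completion phase

This phase is a sequence of stages. In a stage, each process places one pull call per round until a call goes through. It fetches from the callee and places no further call in that stage. Callees serve all their callers, using the set they held at the start of the stage. Given the state at that time, the outcomes for different callers are therefore independent.

There are first $J_0$ warm-up stages, each of one round and with threshold $1$. They are followed by stages $j=1,\dots,J$, where stage $j$ has threshold $j$. Let
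$$a_j=\frac{\kappa}{16j}\,2^{-2^j}.$$
Stage $j$ lasts one round if $\kappa=1$, and $\lceil\kappa^{-1}\ln(1/a_j)\rceil\in\mathcal O(2^j)$ rounds otherwise. A process that survives the stage thus opens no line with probability at most $a_j$.

The number $k$ may be too large for a union bound over the rumors, so the next proof avoids one.

**Lemma 3.5.** *For all constants $\gamma,c>0$ there are $J_0\in\mathcal O(1)$ and $J=\log_2\ln n+\mathcal O(1)$ with the following property. Suppose that each rumor of the batch starts the phase with at least $\gamma n$ good holders, with probability at least $1-n^{-c}$. Then each rumor reaches all good processes with probability $1-\mathcal O(n^{-2c/3})$.*

*Proof.* Let $\beta=\min(c/3,1/2)$ and $p_j=\max(a_j,n^{-\beta})$. We have $8ja_j^2/\kappa\le a_{j+1}$. For $j\in\mathcal O(\ln\ln n)$ and large $n$, it follows that
$$8jp_j^2/\kappa\le p_{j+1}.\tag{4}$$
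Let $nU_j(x)$ be the number of live processes lacking $x$ at the start of stage $j$. Let $\bar U_j$ be the average of $U_j(x)$ over the batch, so that $n\bar U_j=\sum_{v\text{ live}}\Delta_v$.

Suppose that $x$ has $\gamma n$ good holders. By Lemma 3.3, a warm-up stage gives $x$ to each live process lacking it with probability at least $\kappa\gamma/2$. Choose $J_0$ with $(1-\kappa\gamma/2)^{J_0}\le a_1/2$. Then $U_1(x)\le p_1$ except with probability $e^{-\Omega(n)}$.

Call stage $j$ *regular for $x$* if $U_j(x)\le p_j$ and $\bar U_j\le2p_j$. Consider a process that lacks $x$ and survives such a stage. Given the round in which its call goes through, its callee is uniform among at least $\kappa n$ live processes. By Lemma 3.3, it ends the stage without $x$ with probability at most
$$a_j+\frac{U_j(x)+j\bar U_j}{\kappa}\le\frac{4jp_j}{\kappa}.\tag{5}$$
By (4), the expected number of such processes is at most $p_{j+1}n/2$. Since $p_{j+1}n\ge\sqrt n$, a Chernoff bound gives $U_{j+1}(x)\le p_{j+1}$ except with probability $e^{-\sqrt n/6}$.

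Call $x$ *bad* if $U_1(x)>p_1$, or if $U_{j+1}(x)>p_{j+1}$ for some stage $j$ that is regular for $x$. Each rumor is bad with probability at most $2n^{-c}$. By Markov's inequality, the fraction of bad rumors is at most $n^{-\beta}$, except with probability $2n^{\beta-c}\le2n^{-2c/3}$.

On this event, every stage is regular for every rumor that is not bad. This follows by induction on $j$: if $U_j(x)\le p_j$ for all such rumors, then $\bar U_j\le p_j+n^{-\beta}\le2p_j$.

For $j\ge\log_2\log_2n$ we have $p_j=n^{-\beta}$, so (5) is at most $n^{-\beta/2}$. Take $J=\lceil\log_2\log_2n\rceil+\lceil2(c+1)/\beta\rceil$. The probability that all stages are regular for $x$ and that a given good process never gets $x$ is at most $n^{-c-1}$. A union bound over the processes completes the proof. ∎

### 3.4 Combining the phases

**Theorem 3.6.** *Fix $0\le\epsilon,\delta<1$ and an integer $w\ge1$. In the setting of Section 1.1, there is an address-oblivious pull algorithm for the generalized model with $f_{\rm in}=1$ such that, for every $b$ and every schedule:*

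1. *each rumor reaches all good processes within $\mathcal O(\ln n)$ rounds with probability $1-\mathcal O(n^{-w/2})$;*
2. *in every execution, a rumor with $s$ sources is copied at most $n+(w-1)s$ times;*
3. *in every execution, there are $\mathcal O(n\ln b+n\ln\ln n)$ control bits per rumor.*

*If $\epsilon=\delta=0$, the algorithm also runs in the original model.*

*Proof.* Take $\Lambda=w\ln n$, and run the seeding phase for $\lceil L/C\rceil+\lceil\log_2n\rceil$ blocks. By Lemma 3.4, each rumor then has $\kappa n/2$ good holders with probability at least $1-n^{-3w/4}$. Next run the completion phase with $\gamma=\kappa/2$ and $c=3w/4$. It lasts $\mathcal O(2^J)=\mathcal O(\ln n)$ rounds. Let the window length be the total length of the two phases, so that only one batch is in progress at a time. Lemma 3.5 gives statement 1. If $\kappa=1$, every process calls in every round, as the original model requires.

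At most $n-s$ copies inform a new process. By Lemmas 3.2 and 3.3, every other copy is a redundant verbatim copy, and each source sends at most $w$ of these. This gives statement 2.

During seeding, a rumor is offered at most $Cn$ times as a fresh rumor and at most $(w+1)n$ times verbatim. Lemma 3.2, with $\Sigma\in\mathcal O(nk)$, $R=1$ and $V\in\mathcal O(\ln n)$, bounds the control bits by $\mathcal O(nk(\ln b+\ln\ln n))$.

During completion, a process fetches at most $J_0+J$ times. In a stage $j>k$ it receives a digest only if $|S_v|>|S_u|$, and then it learns a new rumor. It therefore receives at most $J_0+2k$ digests. By Lemma 3.3, its fetches use $\mathcal O(k\ln\ln n+k\ln b)$ control bits. Summing over the processes and dividing by $k$ gives statement 3. ∎

**Corollary 3.7.** *With $w=1$, each rumor is copied at most $n$ times and costs $nb+\mathcal O(n\ln b+n\ln\ln n)$ bits. This is $nb+o(nb)$ for $b\in\omega(\ln\ln n)$, and $\mathcal O(n(b+\ln\ln n))$ for every $b$.*

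The last bound matches the lower bound of [2] recalled in the introduction. In the original model without failures, the bit complexity of address-oblivious dissemination in $\mathcal O(\ln n)$ rounds is thus $\Theta(n(b+\ln\ln n))$ per rumor.

## 4 Pushing reduces the number of rounds at the same cost

In this section there are no failures. The completion phase then lasts $\mathcal O(\ln\ln n)$ rounds, and only the early growth needs to be accelerated.

First let $f_{\rm in},f_{\rm out}\ge1$ be constants, and put $f=f_{\rm in}+f_{\rm out}$. The argument also covers the original model, where the single call serves as both a pull call and a push call, and $f=2$.

Fix a constant $0<\xi\le1/10$ and an integer constant $B\ge2$. Let $\varphi=\xi$, $\gamma=\xi/(1+f)$ and $K=\lceil6f^2/\xi\rceil$. The **growth phase** is divided into blocks of $B$ rounds. A rumor is **active** at a process from the round after its arrival until the end of the block following its arrival. Rumors held at the start are active during the first block.

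In every round, every process places all its calls. It offers its active rumors on its push calls and on its incoming pull calls, choosing $K$ of the latter if there are more. A process that receives more than $\ln^2n$ push calls ignores the offers on them.

**Lemma 4.1.** *Suppose that $x$ has at most $\gamma n$ holders and is active at $a\ge\ln^2n$ of them. Then a round of the growth phase gives $x$ to at least $(1-5\xi)fa$ new processes, with probability $1-n^{-\omega(1)}$.*

*Proof.* Each estimate below fails with probability $n^{-\omega(1)}$.

Each non-holder independently places a pull call to an active holder with probability $1-(1-a/n)^{f_{\rm in}}\ge(1-f_{\rm in}\gamma)f_{\rm in}a/n$. The expected number that do so is at least $(1-\xi)f_{\rm in}a$, so at least $(1-2\xi)f_{\rm in}a$ do. Select all of them, or $f_{\rm in}a$ of them if there are more.

Now reveal the push calls of the active holders one at a time. Each reaches a non-holder that was neither selected nor reached earlier with probability at least $1-(1+f)\gamma=1-\xi$. This yields at least $(1-2\xi)f_{\rm out}a$ further non-holders.

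Let $d_v$ be the number of pull calls received by an active holder $v$. By a Chernoff bound, $\sum_vd_v\le2fa$. Given this sum, the destinations of these calls are independent and uniform among the active holders. Hence $\mathbb E[(d_v-K)^+]\le\mathbb E[d_v^2]/K\le(2f+4f^2)/K\le\xi$. By bounded differences, at most $2\xi a$ of these calls are left unserved. By another Chernoff bound, no process receives more than $\ln^2n$ push calls.

Since $f\ge2$, at least $(1-3\xi)fa$ non-holders answer an offer containing $x$. Lemma 3.2 and a Chernoff bound complete the proof. ∎

**Theorem 4.2.** *Let $f_{\rm in},f_{\rm out}\ge1$ and $\eta>0$ be constants, and assume no failures. There is an address-oblivious algorithm with the costs of Corollary 3.7 that delivers each rumor with high probability within $(1+\eta)\log_{1+f_{\rm in}+f_{\rm out}}n$ rounds of its appearance. In the original model, the bound is $(1+\eta)\log_3n$. In neither model can $1+\eta$ be replaced by $1-\eta$.*

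*Proof.* Each batch goes through a short seeding phase, a growth phase and a completion phase. One round out of every $B$ is reserved for seeding and completion, and in these rounds every process places one pull call. The other rounds are used for growth.

For seeding, take $w=1$ and $\Lambda=c_0\ln n$, where the constant $0<c_0\le1/2$ is small enough that $BL\le\xi\ln n$. By Lemma 3.4, a rumor has $\ln^2n$ holders after $\lceil L/C\rceil+\lceil2\log_2\ln n\rceil$ blocks, except with probability $\mathcal O(n^{-c_0})$.

Let $\mu=1+(1-5\xi)f\ge2$. No process becomes inactive inside a growth block. Suppose that a block starts with $Z\ge\ln^2n$ active holders and ends with at most $\gamma n$ holders. By Lemma 4.1, it creates at least $(\mu^B-1)Z\ge\mu^BZ/2$ new holders, all active in the next block. After $\lceil\ln n/\ln(\mu^B/2)\rceil$ blocks there are thus $\gamma n$ holders with high probability, and Lemma 3.5 applies.

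Use windows of $\lceil\xi\ln n\rceil$ rounds. The total delay is at most
$$2\xi\ln n+\frac B{B-1}\cdot\frac{\ln n}{\ln\mu-(\ln2)/B}+\mathcal O(\ln\ln n).$$
This is below $(1+\eta)\log_{1+f}n$ for small $\xi$ and large $B$.

The growth phase makes no redundant copy, and a process offers a given rumor at most $2B(K+f_{\rm out})$ times in it. Lemma 3.2 applies with $\Sigma\in\mathcal O(nk)$ and $R,V\in\mathcal O(\ln^2n)$. Only $\mathcal O(1)$ batches are in progress at once. They share the calls, and an $\mathcal O(1)$-bit tag on each message tells them apart. This multiplies the control bits by a constant.

The lower bound is the usual first-moment argument. If $i$ processes hold a rumor, they place at most $f_{\rm out}i$ push calls and receive at most $f_{\rm in}i$ pull calls in expectation. A single-source rumor thus has at most $(1+f)^t$ expected holders after $t$ rounds. For $t\le(1-\eta)\log_{1+f}n$, it reaches everybody with probability at most $n^{-\eta}$. ∎

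We next let the fan-out grow with $n$.

**Theorem 4.3.** *Let $f_{\rm in}=1$ and $1\le f_{\rm out}\le n$. Assume no failures and one source per rumor. There is an address-oblivious algorithm with the costs of Corollary 3.7 that delivers each rumor with high probability in $\mathcal O(\log_{f_{\rm out}+1}n+\ln\ln n)$ rounds.*

*Proof.* By Theorem 3.6 we may assume $f_{\rm out}\ge64$. Take $\Lambda=\ln n$ and $L$ as in Lemma 3.4, and set
$$M=8L,\qquad N=\frac n{2M\ln n},\qquad t=\lceil\log_{f_{\rm out}}N\rceil,\qquad g=\lfloor N^{1/t}\rfloor .$$
Then $8\le g\le f_{\rm out}$, because $N^{1/t}\ge\sqrt{f_{\rm out}}$ when $t\ge2$.

The source offers $x$ on $M$ push calls, which takes $\lceil M/f_{\rm out}\rceil\in\mathcal O(\log_{f_{\rm out}+1}n)$ rounds. The recipients form generation $0$. In each of the next $t$ rounds, every member of the latest generation offers $x$ on $g$ push calls. No copy is verbatim.

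The rumor appears in at most $M(1+g+\dots+g^t)\le n/\ln n$ lists. Lemma 3.2 with $R=V=n^2$ gives $\mathcal O(n\ln(2b))$ control bits per rumor.

Each offer reaches a process that has neither held nor been offered $x$ with conditional probability $1-o(1)$. Such a process obtains $x$ with probability at least $1/2$. So $m\ge M$ offers produce a generation of size at least $m/8$, except with probability $e^{-\Omega(m)}$. With high probability, generation $i$ has size at least $L(g/8)^i$ for all $i\le t$. The last generation then has size at least $L$, and at least $LN16^{-t}=n/(16^{t+1}\ln n)$.

Now run $4t+4+\lceil\log_2\ln n\rceil$ seeding blocks in which no source insists. By Lemma 3.4, they produce $n/2$ holders with high probability. The completion phase finishes the dissemination. Windows and the remaining costs are handled as in Theorem 3.6. ∎

By the first-moment argument above, this number of rounds has the optimal order for $f_{\rm out}\le n^{1/\ln\ln n}$.

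## 5 Control messages are unavoidable in the original model

An algorithm whose cost is bounded per rumor sends nothing in executions without rumors. We call such an algorithm **quiet**. The first bound below is that of Karp et al. [4], which we prove directly for our setting. The second extends the observation of [5] on push-pull to all quiet address-oblivious algorithms.

**Theorem 5.1.** *Consider a quiet address-oblivious algorithm in the original model, with a constant number $D$ of steps per round and no crashes. Suppose that it delivers a lone single-source rumor to all processes within $\sqrt n$ rounds with probability at least $1/2$. Then its expected number of messages, control messages included, is $\Omega(n\ln\ln n)$ if $\delta=0$, and $\Omega(n\ln n)$ if $0<\delta<1$ is constant.*

*Proof.* Call a process *untouched* if it is not the source and has received no message. Its view is the same as in an execution without rumors, so it sends nothing.

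Condition on the history before a round. Let $U$ be the untouched set and $\rho=|U|/n$. Let $\theta$ be the fraction of $U$ touched in the round, with $\theta=0$ if $U$ is empty. Let $\nu$ be the expected number of messages in the round.

*Step 1: touching a fraction of $U$ takes messages throughout the network.* We show that
$$\mathbb E[\theta]\le\frac{2\nu}{n-1}+\mathcal O(1/n).\tag{6}$$
Fix $u\in U$ and any $z\ne u$. Exchanging $u$ and $z$ in the graph of calls, with its failures and line orders, preserves the distribution of that graph. Compare the executions of the round before and after the exchange, with each process keeping its coins. We view them as running on one graph in which two positions have traded occupants.

Suppose that in the first execution $z$ neither sends nor receives, and that $u$ and $z$ are at undirected distance more than $D$. We claim that in step $i\le D$, every position at distance at least $i$ from the first position of $u$ sends the same messages in both executions.

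By induction, such a position has received the same messages in the earlier steps. If it is not the position of $z$, it has the same occupant in both executions, and the claim follows. If it is, it has received nothing. Then $z$ is silent in the first execution by assumption, and $u$ is silent in the second because it is untouched. This proves the claim, and so $u$ remains untouched in the second execution.

There are at most $n^{i-1}$ possible paths of length $i$ between $u$ and $z$, each present with probability at most $(2/n)^i$. Their distance is therefore at most $D$ with probability $\mathcal O(1/n)$. Hence
$$\mathbb P(u\text{ is touched})\le\mathbb P(z\text{ sends or receives})+\mathcal O(1/n).$$
Averaging over $z$ and $u$ gives (6).

*Step 2: one round cannot shrink $U$ too much.* Let $\alpha=1/(4D+4)$, assume $\rho\ge n^{-\alpha}$, and let $\rho'=(1-\theta)\rho$.

Suppose that $\delta=0$. A *chain* is a sequence of distinct $u_0,\dots,u_D\in U$ in which $u_i$ calls $u_{i+1}$ for $i<D$, and no other call enters $u_0,\dots,u_{D-1}$. In a chain, $u_{D-i}$ receives nothing before step $i+1$. Thus $u_0$ remains untouched. The expected number of chains is
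$$|U|(|U|-1)\cdots(|U|-D)\,n^{-D}(1-D/n)^{n-D}\in\Omega(n\rho^{D+1})\subseteq\Omega(n^{3/4}).$$
The sets $\{u_0,\dots,u_{D-1}\}$ of distinct chains are disjoint. Changing one call therefore destroys at most two chains, and creates at most two. By bounded differences, $\rho'\ge c_1\rho^{D+1}$ for a constant $c_1>0$, except with probability $e^{-\Omega(\sqrt n)}$.

Suppose that $\delta>0$. Count instead the members of $U$ whose own call fails and whom nobody calls. Their expected number is at least $\delta|U|/4$. The same inequality gives $\rho'\ge c_1\rho$, with the same error probability.

*Step 3: a potential.* Let $\Phi=\ln\ln(e/\rho)$ if $\delta=0$, and $\Phi=\ln(1/\rho)$ otherwise. If $\theta\le1/2$, the round increases $\Phi$ by at most $-\ln(1-\theta)\le2\theta$. On the event of Step 2, the increase is always $\mathcal O(1)$. On that event it is therefore $\mathcal O(\theta)$.

With probability at least $1/2-o(1)$, the dissemination succeeds and the event of Step 2 holds in every round that starts with $\rho\ge n^{-\alpha}$. During these rounds, $\Phi$ rises from $o(1)$ to at least $\ln(\alpha\ln n)$ if $\delta=0$, and to at least $\alpha\ln n$ otherwise. The expected sum of $\theta$ over the first $\sqrt n$ rounds is thus $\Omega(\ln\ln n)$ or $\Omega(\ln n)$, respectively. Summing (6) over these rounds proves the theorem. ∎

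Every message costs at least one bit. For the algorithms of Theorem 5.1, a cost of $\mathcal O(nb)$ is therefore impossible when $b\in o(\ln\ln n)$. With failed calls it is impossible when $b\in o(\ln n)$. Theorem 3.6 escapes the second bound because its processes stop calling once a call of the current stage has gone through.
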